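# Sharp duality gaps for nondifferentiable multiobjective variational problems with a common multiplier

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wolfe and Mond–Weir duals of Kim and Kim linearize $p$ square root terms by one common vector. We determine the resulting loss for convex problems with nonnegative integrands, at solutions satisfying a Kuhn–Tucker regularity condition. The loss is the ratio of the weighted primal and dual values, where the dual may choose both the weights and the units of the objectives. For states in $R^n$, $n\ge2$, the supremum of this ratio is $(1+\sqrt p)/2$. For constant matrices of rank at most one, its supremum over all $p$ is the maximal projection constant of $n$-dimensional real normed spaces. For constant matrices of any rank it is at most $(n+\sqrt{n+2})/(1+\sqrt{n+2})$. This bound is sharp for $n=2,3,7,23$ and $p\ge n(n+1)/2$.

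## 1. Introduction

Programs whose objective contains a term $(x^TBx)^{1/2}$ were studied by Mond [17], and their variational analogues by Chandra, Craven and Husain [5]. In the dual this term becomes $y^TB\omega$, where $\omega^TB\omega\le1$. For several objectives, Lal et al. [14] and Liu [16] obtained weak duality theorems, and Kim and Kim [11] stated strong and converse duality theorems. In [11] a single $\omega$ serves all the matrices $B_1,\dots,B_p$, whereas the subdifferential sum rule gives one vector for each matrix. Weak duality is unaffected, but the vector chosen in the proof of [11, Theorem 2] depends on the objective. This raises the question of how close these duals can come to the primal value. We know of no earlier estimate.

The answer involves the maximal projection constant $\Pi(n)$ of $n$-dimensional real normed spaces. Chalmers and Lewicki [4] proved Grünbaum's conjecture that $\Pi(2)=4/3$. The bound
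$$\Pi(n)\le\delta_n:=\frac{n+\sqrt{n+2}}{1+\sqrt{n+2}}$$
was stated by König and Tomczak-Jaegermann [13] and proved by Deręgowska and Lewandowska [6], using work of Bukh and Cox [2]. These results allow arbitrary projections. A common multiplier allows only weighted orthogonal projections, with one weight for each matrix. For these, Lewis's change of density [15], in its block form [10], gives the larger bound $\sqrt n$.

In this paper we consider convex problems with nonnegative integrands and $n,p\ge2$. We compare weighted primal and dual values at regular solutions (Definitions 1 and 2). We prove that the worst ratio, after the best change of units, is exactly $(1+\sqrt p)/2$. For constant matrices of rank at most one we express it by projection constants for every $n$ and $p$. For constant matrices of any rank we improve $\sqrt n$ to $\delta_n$, which is sharp for $n=2,3,7,23$ and $p\ge n(n+1)/2$. The lower bounds come from problems with smooth data and one affine constraint. In particular, the equality of primal and dual values on which [11, Theorems 4 and 7] rest can fail, and no change of units restores it.

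## 2. Notations and preliminary results

Let $I=[0,1]$ and $P=\{1,\dots,p\}$. We write $|x|$ for the Euclidean norm, $\|x\|_B=(x^TBx)^{1/2}$, $B^+$ for the Moore–Penrose inverse, and $\preceq$ for the semidefinite order. Inequalities between vectors are componentwise. Arcs $x:I\to R^n$ are continuous and piecewise $C^1$. The primal problem is
$$\text{(MP)}\quad\text{Minimize } J(x)=(J_1(x),\dots,J_p(x)),\qquad J_i(x)=\int_I\big[f^i(t,x,\dot x)+\|x\|_{B_i(t)}\big]dt,$$
over the set $X$ of arcs with prescribed end points and $g(t,x,\dot x)\le0$.

We assume throughout that the $f^i$ and the components of $g$ are $C^1$ and convex in $(x,\dot x)$, that $f^i\ge0$, and that the $B_i(t)$ are continuous, symmetric and positive semidefinite. The sign condition makes ratios of values meaningful.

The Wolfe dual of [11] is
$$(\mathrm{MDP})_1\quad\text{Maximize } W=(W_1,\dots,W_p),\qquad W_i=\int_I\big[f^i+y^TB_i\omega+\lambda^Tg\big]dt,$$
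where the arc $y$ has the prescribed end points, all functions are evaluated along $y$, and
$$\sum_i\tau_i\big[f^i_x+B_i\omega\big]+\lambda^Tg_x=D\Big[\sum_i\tau_if^i_{\dot x}+\lambda^Tg_{\dot x}\Big],\tag{1}$$
$$\omega^TB_i\omega\le1\ \ (i\in P),\qquad\lambda(t)\ge0,\qquad\tau\ge0,\qquad\sum_i\tau_i=1.\tag{2}$$
The Mond–Weir dual $(\mathrm{MDP})_2$ omits $\lambda^Tg$ from $W_i$ and adds the constraint $\lambda^Tg\ge0$.

We admit measurable $\omega$ and bounded measurable $\lambda$, and read $D=d/dt$ in the sense of distributions. Our lower bounds therefore also cover the piecewise smooth multipliers of [11]. Convexity, integration by parts and the Schwarz inequality give weak duality in the form $\tau^TW\le\tau^TJ(x)$ for $x\in X$.

For $s\in R^p$, $s>0$, let $(\mathrm{MP})_s$ be the problem with data $s_if^i$, $s_i^2B_i$ and $g$. Its objectives are $s_iJ_i$. This change of units preserves the efficient solutions but changes the duals.

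**Definition 1.** For $x^0\in X$ and $\nu=1,2$, put
$$\operatorname{gap}_\nu(x^0)=\inf\frac{\sum_i\tau_is_iJ_i(x^0)}{\tau^TW}.$$
The infimum is over all $s>0$ and all feasible points with $\tau^TW>0$ of the dual $(\mathrm{MDP})_\nu$ of $(\mathrm{MP})_s$.

A Mond–Weir feasible point is Wolfe feasible with at least the same value. Hence
$$1\le\operatorname{gap}_1(x^0)\le\operatorname{gap}_2(x^0).\tag{3}$$

To isolate the loss caused by the common vector, we assume that the usual multipliers exist.

**Definition 2.** Let $x^0\in X$ with $J(x^0)\ne0$. We call $x^0$ a *regular solution* if there are $\sigma\in R^p$, $\sigma>0$, and measurable $\omega_1,\dots,\omega_p$ with
$$\omega_i^TB_i\omega_i\le1,\qquad(x^0)^TB_i\omega_i=\|x^0\|_{B_i},$$
such that the following holds. With $F=\sum_i\sigma_if^i$ and $\zeta=\sum_i\sigma_iB_i\omega_i$, the differentiable problem
$$(\mathrm S_\theta)\quad\text{Minimize }\int_I\big[F(t,x,\dot x)+\theta\zeta^Tx\big]dt\ \text{ over }X$$
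has a Kuhn–Tucker point for each $\theta\in(0,1)$, and $x^0$ is a Kuhn–Tucker point for $\theta=1$.

Here a Kuhn–Tucker point is an arc $y\in X$ for which some bounded measurable $\lambda\ge0$ satisfies
$$F_x+\theta\zeta+\lambda^Tg_x=D\big[F_{\dot x}+\lambda^Tg_{\dot x}\big],\qquad\lambda^Tg=0.\tag{4}$$
By convexity, such an arc solves $(\mathrm S_\theta)$. A regular solution therefore minimizes $\sigma^TJ$ and is efficient.

The condition for $\theta=1$ is the ordinary optimality condition with positive weights and separate vectors. It implies the condition for $\theta<1$ when all $f^i=0$, by taking $y=x^0$ and scaling $\lambda$. The condition for $\theta<1$ is also automatic when there is no inequality constraint and $F$ is quadratic in $(x,\dot x)$, with smooth coefficients and $F_{\dot x\dot x}$ positive definite.

For $r\le p$, let $\Pi(r,p)$ be the supremum, over $r$-dimensional subspaces of real $\ell_\infty^p$, of the least norm of a projection onto the subspace. Then $\Pi(r)=\sup_p\Pi(r,p)$. We use the following known results.

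**Lemma 1.** (i) ([3]; see also [8, Theorem 1].)
$$\Pi(r,p)=\max\Big\{\sum_{i,j\in P}h_ih_j|v_i^Tv_j|:\ h_i\ge0,\ \sum_ih_i^2=1,\ v_i\in R^r,\ \sum_iv_iv_i^T=\mathrm{Id}\Big\}.$$

(ii) ([6,12].) *For $n=2,3,7,23$ one has $\Pi(n)=\Pi(n,n(n+1)/2)=\delta_n$.*

Put $\Pi^*(n,p)=\max\{\Pi(r,p):1\le r\le\min(n,p)\}$. By (i), $\Pi(r,p)\le\Pi(r,p+1)$ and $\Pi(r,p)\le\Pi(r+1,p+1)$. Hence $\sup_p\Pi^*(n,p)=\Pi(n)$. Note also that $\delta_n=\sqrt{n+2}-2/(1+\sqrt{n+2})$ increases with $n$.

## 3. Optimality

In this section the $p$ vectors in the optimality condition are replaced by one vector, at the cost of a scalar factor.

We first extend the inequality behind $\Pi(n)\le\delta_n$ to matrices of arbitrary rank. The quartic majorant below comes from the rank one theory [7,13]. The new step is the control of the remainders $G_i-v_iv_i^T$.

**Lemma 2.** *Let $n\ge2$. Suppose that finitely many numbers $h_i>0$, vectors $v_i\in R^n$ and symmetric matrices $G_i$ satisfy*
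$$\sum_ih_i^2\le1,\qquad v_iv_i^T\preceq G_i,\qquad\sum_iG_i\preceq\mathrm{Id},\qquad|v_i|\ge\delta_nh_i.$$
*Then $\sum_{i,j}h_ih_j\|v_j\|_{G_i}\le\delta_n$.*

**Proof.** (a) *A scalar inequality.* Put $\varphi=(n+2)^{-1/2}\le\frac12$ and $\gamma=1/(2\varphi(1+\varphi)^2)$. Define
$$\begin{aligned}Q(x)&=x+\gamma(x-\varphi)^2(1-x)(x+1+2\varphi)\\&=\gamma\big[\varphi^2(1+2\varphi)+(1+2\varphi+3\varphi^2)x^2-x^4\big].\end{aligned}$$
Then $Q(x)\ge x$ on $[0,1]$, and $q:=Q(0)$ satisfies $0<2q\le\varphi$. We claim that
$$y\le Q(x)+\frac{y^2-x^2}{4q}\qquad(0\le x\le1,\ y\ge x).\tag{5}$$
For $x\ge2q$ this follows from $x+y\ge4q$. On $[0,2q]$ the function $Q(x)-q-x^2/(4q)$ is concave in $x^2$ and nonnegative at both ends, hence nonnegative. There (5) follows from $y\le q+y^2/(4q)$.

(b) *The constants.* The Gegenbauer polynomial
$$H(x)=x^4-\frac{6x^2}{n+4}+\frac{3}{(n+2)(n+4)}$$
has the property that $(H(e_i^Te_j))_{i,j}$ is positive semidefinite for any unit vectors $e_i\in R^n$ [18]. We have $Q(x)=\alpha+\beta x^2-\gamma H(x)$, where
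$$\alpha=\gamma\varphi^2\Big(1+2\varphi+\frac{3\varphi^2}{1+2\varphi^2}\Big),\qquad\beta=\gamma\Big(1+2\varphi+3\varphi^2-\frac{6\varphi^2}{1+2\varphi^2}\Big).$$
Since $n\varphi^2=1-2\varphi^2$,
$$n\alpha+\beta=2\gamma(1+2\varphi)(1-\varphi^2)=\delta_n.\tag{6}$$
Clearly $\alpha\ge\gamma\varphi^2(1+\varphi)^2=\varphi/2$. For $\varphi\le\frac12$ we have $(1+\varphi)(1+2\varphi^2)\ge1+\varphi+2\varphi^2\ge4\varphi$, so
$$2\varphi\beta=1-4\varphi(1-\varphi)\,\frac{\varphi}{(1+\varphi)(1+2\varphi^2)}\ge\frac34.$$
Moreover,
$$q\delta_n=\frac{1-\varphi^2}{2}\Big(1-\frac{\varphi^2}{(1+\varphi)^2}\Big)^2\ge\frac8{27}.$$
These estimates give
$$2\sqrt{\alpha\beta}\ge\frac{\sqrt3}{2}>\frac{27}{32}\ge\frac1{4q\delta_n}.\tag{7}$$

(c) *Summation.* Put $\ell_i=|v_i|$, $e_i=v_i/\ell_i$, $m_i=h_i\ell_i$, and
$$x_{ij}=|e_i^Te_j|,\qquad y_{ij}=\|e_j\|_{G_i}/\ell_i\ge x_{ij}.$$
The sum to be estimated is $\sum_{i,j}m_im_jy_{ij}$. Let $T=\sum_iv_iv_i^T\preceq\mathrm{Id}$ and $\rho_j=e_j^T(\mathrm{Id}-T)e_j\ge0$. Then
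$$\sum_i\ell_i^2x_{ij}^2=1-\rho_j,\qquad\sum_i\ell_i^2(y_{ij}^2-x_{ij}^2)\le\rho_j.$$
The Schwarz inequality and $\operatorname{tr}[(\mathrm{Id}-T)^2]\ge0$ give
$$\Big(\sum_im_i\Big)^2\le\operatorname{tr}T\le n-\operatorname{tr}\big[T(\mathrm{Id}-T)\big]=n-\sum_j\ell_j^2\rho_j.$$
From $2m_im_j\le h_j^2\ell_i^2+h_i^2\ell_j^2$ we obtain
$$\sum_{i,j}m_im_jx_{ij}^2\le1-\sum_jh_j^2\rho_j.$$
Finally, $m_i\le\ell_i^2/\delta_n$ gives
$$\sum_{i,j}m_im_j(y_{ij}^2-x_{ij}^2)\le\frac1{\delta_n}\sum_jh_j\ell_j\rho_j.$$
Apply (5) to each pair $(x_{ij},y_{ij})$ and use $\sum_{i,j} m_im_jH(x_{ij})\ge0$. The last three estimates yield
$$\sum_{i,j}m_im_jy_{ij}\le n\alpha+\beta-\sum_j\rho_j\Big(\alpha\ell_j^2+\beta h_j^2-\frac{h_j\ell_j}{4q\delta_n}\Big).$$
Each bracket is nonnegative by (7), and (6) completes the proof. □

The next lemma chooses the weights. Part (a) uses the classical passage between projections and involutions [19]. The fixed point device in (b) and (c) is that of Hartman and Stampacchia [9].

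**Lemma 3.** *Let the $r\times r$ matrices $V_i=V_i(\tau)$, $i\in P$, depend continuously on $\tau\in\Delta=\{\tau>0:\sum_i\tau_i=1\}$, and let $\sum_iV_i^TV_i=\mathrm{Id}$. Put*
$$L_j(\tau)=\max_{|u|\le1}\sum_i\sqrt{\tau_i/\tau_j}\,|V_iV_j^Tu|,\qquad L(\tau)=\max_jL_j(\tau).$$
*Then:*

(a) $L(1/p,\dots,1/p)\le(1+\sqrt p)/2$;

(b) $\inf_\Delta L\le\delta_r$;

(c) $\inf_\Delta L\le\Pi(r,p)$ *if every $V_i(\tau)$ has rank at most one.*

**Proof.** The block matrix $(V_iV_j^T)_{i,j}$ is an orthogonal projection, so it equals $(\mathrm{Id}+U)/2$ with $U$ orthogonal. Since $\sum_i|U_{ij}u|\le\sqrt p\,|u|$, part (a) follows.

Let $0<\eta<1/p$ and $\Delta_\eta=\{\tau\in\Delta:\tau_i\ge\eta\text{ for all }i\}$. Map $\tau\in\Delta_\eta$ to the point of $\Delta_\eta$ nearest to $\tau+(L_j(\tau))_j$. By Brouwer's theorem this map has a fixed point $\tau$. This point maximizes the linear function $\tau'\mapsto\sum_j\tau_j'L_j(\tau)$ on $\Delta_\eta$. Hence
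$$L_j(\tau)=L(\tau)\quad\text{for all }j\in P':=\{j:\tau_j>\eta\}.$$

Put $h_i=\sqrt{\tau_i}$, $G_i=V_i^TV_i$ and $v_j=V_j^Tu_j$, where $u_j$ attains the maximum in $L_j(\tau)$. Then $v_jv_j^T\preceq G_j$. For $j\in P'$ we have
$$h_jL(\tau)=\sum_ih_i\|v_j\|_{G_i}\le|v_j|,\tag{8}$$
by the Schwarz inequality. The indices $i\notin P'$ contribute at most $\sqrt{p\eta}\,|v_j|$ to this sum. Also $\sum_jh_j|v_j|\le\sqrt r$. Multiplying the equality in (8) by $h_j$ and summing over $P'$, we obtain
$$(1-p\eta)L(\tau)\le\sum_{i,j\in P'}h_ih_j\|v_j\|_{G_i}+\sqrt{rp\eta}.\tag{9}$$

In case (c), write $G_i=w_iw_i^T$. Then $\|v_j\|_{G_i}\le|w_i^Tw_j|$, so the sum in (9) is at most $\Pi(r,p)$ by Lemma 1. Letting $\eta\to0$ proves (c). It also proves (b) for $r=1$, since $\Pi(1,p)=\delta_1=1$.

Let $r\ge2$. If $L(\tau)\le\delta_r$, there is nothing to prove. Otherwise (8) gives $|v_j|\ge\delta_rh_j$ on $P'$, and Lemma 2 bounds the sum in (9) by $\delta_r$. Letting $\eta\to0$ proves (b). □

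**Definition 3.** A number $\kappa$ is *admissible* for (MP) if one of the following holds:

(a) $\kappa\ge(1+\sqrt p)/2$;

(b) the $B_i$ are constant and $\kappa>\delta_n$;

(c) the $B_i$ are constant of rank at most one and $\kappa>\Pi^*(n,p)$.

**Theorem 1.** *Let $\kappa$ be admissible, let $\sigma>0$, and let $\omega_i$ be measurable with $\omega_i^TB_i\omega_i\le1$. Then there are $\tau\in\Delta$ and a measurable $\omega$ such that, with $s_i=\sigma_i/\tau_i$,*
$$\sum_i\tau_is_i^2B_i\omega=\frac1\kappa\sum_i\sigma_iB_i\omega_i,\qquad s_j^2\,\omega^TB_j\omega\le1\quad(j\in P).\tag{10}$$
*If the $B_i$ are constant, then $\omega$ is a fixed linear function of $\omega_1,\dots,\omega_p$, and so is piecewise smooth when they are.*

**Proof.** Put $A_i=\sigma_iB_i^{1/2}$ and $z_i=B_i^{1/2}\omega_i$, so that $|z_i|\le1$. For $\tau\in\Delta$ define
$$C=\sum_i\tau_i^{-1}A_i^2=\sum_i\tau_is_i^2B_i,\qquad\omega=\kappa^{-1}C^+\sum_iA_iz_i.$$
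The range of $C$ is the sum of the ranges of the $B_i$. Hence the equation in (10) holds.

Fix $t$ and identify this range with $R^r$. The case $r=0$ is trivial. On $R^r$ put $V_i=\tau_i^{-1/2}A_iC^{-1/2}$. Then $\sum_iV_i^TV_i=\mathrm{Id}$ and
$$s_jB_j^{1/2}\omega=\kappa^{-1}\sum_i\sqrt{\tau_i/\tau_j}\;V_jV_i^Tz_i.$$
This vector has norm at most $L_j(\tau)/\kappa$. In case (a), Lemma 3 shows that equal weights work for every $t$. In cases (b) and (c), the $V_i$ do not depend on $t$, and Lemma 3 gives $\tau$ with $L(\tau)\le\kappa$. □

## 4. Wolfe vector duality

**Theorem 2 (Approximate Strong Duality).** *Let $x^0$ be a regular solution of* (MP) *and let $\kappa$ be admissible. Then for some $s>0$ the Wolfe dual of $(\mathrm{MP})_s$ has a feasible point with $\tau>0$, $\lambda^Tg=0$ and*
$$\tau^TW\ge\frac1\kappa\sum_i\tau_is_iJ_i(x^0).$$
*In particular, $\operatorname{gap}_1(x^0)\le\kappa$.*

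**Proof.** Take $\sigma,\omega_i,F,\zeta$ from Definition 2 and $\tau,s,\omega$ from Theorem 1. Put $\theta=1/\kappa\le1$. Let $y$ be a Kuhn–Tucker point of $(\mathrm S_\theta)$, with multiplier $\lambda$. Since $\tau_is_i=\sigma_i$, relations (4) and (10) give (1) and (2) for $(\mathrm{MP})_s$. As $F\ge0$ and $x^0$ solves $(\mathrm S_1)$,
$$\tau^TW=\int_I\big[F(t,y,\dot y)+\theta\zeta^Ty\big]dt\ge\theta\int_I\big[F(t,y,\dot y)+\zeta^Ty\big]dt\ge\theta\,\sigma^TJ(x^0).\qquad\square$$

We now construct problems for which no better factor is possible. Their solution visits a finite list of directions, while their constraint forces $\lambda$ to be almost constant. One choice of weights and units must then serve all these directions.

Let $n\ge2$ and let $K$ be a finite set. For each $k\in K$, let $\xi_k\in R^n$ and let $B_1^k,\dots,B_p^k$ be positive semidefinite. Put $\omega_{ik}=\xi_k/\|\xi_k\|_{B_i^k}$, or $\omega_{ik}=0$ if the denominator vanishes. Define
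$$a_k=\sum_iB_i^k\omega_{ik},\qquad\pi_i=\sum_k\|\xi_k\|_{B_i^k},\qquad\bar\pi=\sum_i\pi_i,$$
and, for $\sigma\ge0$ and $s>0$,
$$Z_k(\sigma,s)=\Big\{\sum_i\sigma_is_iB_i^k\omega:\ s_i\|\omega\|_{B_i^k}\le1\text{ for all }i\in P\Big\}.$$
This set is convex and contains $0$. It is compact, since $\omega$ may be restricted to the range of $\sum_iB_i^k$.

**Lemma 4.** *Suppose that $\bar\pi>0$, and that $\pi_i=0$ only if $B_i^k=0$ for all $k$. Let $\kappa>0$ be such that, for all $\sigma\ge0$, $s>0$ and $\theta>0$,*
$$\theta a_k\in Z_k(\sigma,s)\ \text{ for all }k\in K\quad\Longrightarrow\quad\sigma^T\pi\ge\kappa\theta\bar\pi.\tag{11}$$
*Then for each $\varepsilon>0$ some problem* (MP) *has a regular solution $x^0$ with $J(x^0)=\pi$ and $\operatorname{gap}_1(x^0)\ge\kappa-\varepsilon$. This problem has $C^\infty$ data, $f^i=0$, one constraint affine in $(x,\dot x)$, and a strictly feasible arc. Each $B_i(t)$ is a convex combination of the $B_i^k$, $k\in K$.*

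**Proof.** (a) *The problem.* Choose disjoint closed intervals $I_k\subset(0,1)$. In the interior of each, choose disjoint closed intervals $I_k'$ and $I_k''$ of positive length. Choose the following smooth functions:

- convex combinations $B_i(t)$ of the $B_i^k$, with $B_i(t)=B_i^k$ on $I_k$;
- $\chi_k:I\to[0,1]$, supported in $I_k$ and equal to $1$ on $I_k'\cup I_k''$;
- $\psi_k\ge0$, supported in $I_k'$, with integral $1$;
- a unit vector $e(t)$ that is orthogonal to $\xi_k$ on $I_k'$ and takes opposite values at the two ends of $I_k''$.

The last choice is possible because $n\ge2$. Put
$$x^0=\sum_k\psi_k\xi_k,\qquad\omega_i=\sum_k\chi_k\omega_{ik},\qquad a=\sum_k\chi_ka_k=\sum_iB_i\omega_i.$$
For $M>0$, consider (MP) with zero end points, $f^i=0$ and
$$g(t,x,\dot x)=a^T(x^0-x)-M(\dot e^Tx+e^T\dot x).$$
Since $e^Tx^0\equiv0$, we have $g=0$ along $x^0$. With all $\sigma_i=1$, condition (4) holds at $x^0$ with $\lambda\equiv\theta$. Thus $x^0$ is a regular solution. Moreover, $J(x^0)=\pi$, and the function $a^Tx^0=\sum_i\|x^0\|_{B_i}$ is nonnegative with integral $\bar\pi$.

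To find a strictly feasible arc, solve
$$M\dot\eta+(a^Te)\eta=d-a^Tx^0,\qquad\eta(0)=0.$$
By the integrating factor formula, $\eta(1)=0$ when the constant $d$ is a certain positively weighted mean of $a^Tx^0$. This $d$ is positive. Along the arc $N(x^0+\eta e)$ we have $g=a^Tx^0-Nd$, which is negative on $I$ for large $N$.

(b) *The dual value.* Take any $s>0$ and any feasible point $(y,\lambda,\omega,\tau)$ of the Wolfe dual of $(\mathrm{MP})_s$. From now on put $\sigma_i=\tau_is_i$ and $z=\sum_i\sigma_is_iB_i\omega$.

By (2), $|z|\le\sum_i\sigma_i\|B_i\|^{1/2}$. The assumption on $\pi$ therefore gives a constant $c_0$, independent of $M$, $s$ and the dual point, such that
$$|z|\le c_0\,\sigma^T\pi,\qquad|a|\le c_0.$$
Equation (1) reads $z-\lambda(a+M\dot e)=-MD(\lambda e)$. Hence $\lambda e$, and therefore $\lambda$, has a Lipschitz representative, and
$$z=\lambda a-M\dot\lambda e\quad\text{a.e.}\tag{12}$$
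Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\lambda$. From (12),
$$\lambda_+-\lambda_-\le c_0(\sigma^T\pi+\lambda_+)/M,\tag{13}$$
and, since $y$ vanishes at the end points,
$$\tau^TW=\int_I\big[\lambda a^Tx^0-MD(\lambda e^Ty)\big]dt\le\lambda_+\bar\pi.\tag{14}$$

(c) *The bound on $\lambda$.* Fix $k\in K$ and $u\in R^n$, and let $b\ge0$ be the maximum of $u^Tz'$ over $z'\in Z_k(\sigma,s)$. By (12), almost everywhere on $I_k''$,
$$\lambda\,u^Ta_k-M\dot\lambda\,u^Te\le b.$$
The function $u^Te$ vanishes at some $t_0\in I_k''$. Since $\dot\lambda$ is essentially bounded, letting $t\to t_0$ outside a null set gives $\lambda(t_0)u^Ta_k\le b$. As $0\le\lambda_-\le\lambda(t_0)$ and $b\ge0$, we obtain $\lambda_-u^Ta_k\le b$.

This holds for every $u$, so $\lambda_-a_k\in Z_k(\sigma,s)$ by separation. Now (11) gives $\kappa\lambda_-\bar\pi\le\sigma^T\pi$, which is also true if $\lambda_-=0$. For $M>c_0$, (13) and (14) yield
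$$\tau^TW\le\frac{\kappa^{-1}+c_0\bar\pi/M}{1-c_0/M}\sum_i\tau_is_iJ_i(x^0).$$
A sufficiently large $M$ proves the lemma. □

Let $\Gamma(n,p)$ be the supremum of $\operatorname{gap}_1(x^0)$ over all problems of Section 2 with $p$ objectives and states in $R^n$, and all their regular solutions. Define $\Gamma^{c}(n,p)$ in the same way for constant matrices, and $\Gamma^{c,1}(n,p)$ for constant matrices of rank at most one.

**Theorem 3 (Sharp Duality Gap).** *Let $n,p\ge2$.*

(i) $\displaystyle\Gamma(n,p)=\sup_{n'\ge2}\Gamma^c(n',p)=\frac{1+\sqrt p}{2}$.

(ii) $\Gamma^{c,1}(n,p)=\Pi^*(n,p)$. *Consequently $\sup_p\Gamma^{c,1}(n,p)=\Pi(n)$.*

(iii) $\Pi^*(n,p)\le\Gamma^c(n,p)\le\delta_n$. *For $n=2,3,7,23$ and $p\ge n(n+1)/2$, the value of $\Gamma^c(n,p)$ is, respectively,*
$$\frac43,\qquad\frac{1+\sqrt5}{2},\qquad\frac52,\qquad\frac{14}3.$$

*All the lower bounds are approached by problems with $C^\infty$ data, $f^i=0$, one affine constraint and a strictly feasible arc.*

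**Proof.** The upper bounds follow from Theorem 2. Part (iii) follows from these bounds, part (ii) and Lemma 1. It remains to prove the lower bounds in (i) and (ii).

(i) Fix an integer $N>p$. Let $K=\{0,1,\dots,2N\}^p\setminus\{0\}$ and write $|k|_1=\sum_ik_i$. We use either of two choices of data.

- In a given dimension $n\ge2$, let every $\xi_k$ be the same unit vector $\xi$, and let $B_i^k=k_i^2\xi\xi^T$.
- For constant matrices, let $(\xi_k)$ be the standard basis of $R^K$, and let $B_i^k=\sum_{l\in K}l_i^2\xi_l\xi_l^T$, which does not depend on $k$.

In both cases $B_i^k\xi_k=k_i^2\xi_k$ and $a_k=|k|_1\xi_k$. All the $\pi_i$ are equal and positive.

Assume the left side of (11), and put $c_i=\sigma_is_i$. Taking components along $\xi_k$, we find for each $k$ a number $w$ with
$$w\sum_ic_ik_i^2=\theta|k|_1,\qquad s_jk_j|w|\le1\quad(j\in P).$$
Taking $k$ with only one nonzero entry shows that every $c_i$ is positive. For general $k$ we obtain
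$$\sigma_j\ge c_jk_jw=\theta\,\frac{|k|_1c_jk_j}{\sum_ic_ik_i^2}.\tag{15}$$

Let $\mu_i=c_i^{-1}/\sum_lc_l^{-1}$. Fix $j$, put $m=\sqrt{\mu_j}$, and choose $k\in K$ by
$$k_j=\lceil Nm(1+m)\rceil,\qquad k_i=\lfloor N\mu_i\rfloor\quad(i\ne j).$$
Then $|k|_1\ge N(1+m)-p$ and $\sum_{i\ne j}k_i^2/\mu_i\le N^2(1-m^2)$. Therefore
$$\frac{\sum_ic_ik_i^2}{c_jk_j}=k_j+\frac{m^2}{k_j}\sum_{i\ne j}\frac{k_i^2}{\mu_i}\le Nm(1+m)+1+Nm(1-m)=2Nm+1.$$
By (15),
$$\frac{\sigma_j}{\theta}\ge\frac{N(1+\sqrt{\mu_j})-p}{2N\sqrt{\mu_j}+1}=\frac12+\frac{N-p-\frac12}{2N\sqrt{\mu_j}+1}.\tag{16}$$
The right side is convex and decreasing in $\sqrt{\mu_j}$, and the mean of the numbers $\sqrt{\mu_j}$ is at most $p^{-1/2}$. Averaging over $j$ proves (11) with
$$\kappa=\frac12+\frac{N-p-\frac12}{2Np^{-1/2}+1}.$$
This tends to $(1+\sqrt p)/2$ as $N\to\infty$, and Lemma 4 gives (i).

(ii) We use the stationarity relations of an extremal configuration, as in the trace duality arguments of [1,3]. Fix $r\le\min(n,p)$ and write $\Pi=\Pi(r,p)$. Let $h_i,v_i$ attain the maximum in Lemma 1.

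The matrix $(|v_i^Tv_j|)$ has nonnegative entries, so $h$ maximizes its quadratic form on the whole unit sphere. Thus
$$\sum_jh_j|v_i^Tv_j|=\Pi h_i\quad(i\in P).\tag{17}$$
Let $E_{ij}=h_ih_j\operatorname{sgn}(v_i^Tv_j)$, with $\operatorname{sgn}0=0$, and let $U$ have columns $v_i$. By Lemma 1, $U$ maximizes $\operatorname{tr}(UEU^T)$ subject to $UU^T=\mathrm{Id}$, with $E$ held fixed. The Lagrange multiplier rule gives
$$UE=\Lambda U,\qquad\Lambda=UEU^T,\qquad\operatorname{tr}\Lambda=\Pi.\tag{18}$$

Regard $R^r$ as a subspace of $R^n$. Take $K=P$, $\xi_k=h_kv_k$ and $B_i^k=\xi_i\xi_i^T$. Then $a_k=\sum_i\operatorname{sgn}(\xi_i^T\xi_k)\xi_i$. By (17), $\pi_i=\Pi h_i^2$ and $\bar\pi=\Pi$, so the assumptions on $\pi$ in Lemma 4 hold. By (18),
$$h_ka_k=\Lambda v_k.\tag{19}$$

Assume the left side of (11). Put $c_i=\sigma_is_i$ and $C=\sum_ic_i\xi_i\xi_i^T$. There are vectors $w_k\in R^r$ with
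$$Cw_k=\theta a_k,\qquad s_k|\xi_k^Tw_k|\le1.$$
The $v_k$ span $R^r$, so (19) shows that the range of $\Lambda$ lies in the range of $C$. Hence $CC^+\Lambda=\Lambda$. If $c_k>0$, then $\xi_k$ also lies in the range of $C$, and so $\xi_k^Tw_k=\theta\,\xi_k^TC^+a_k$. Consequently
$$\sum_k\sigma_kh_k^2\ge\sum_kc_kh_k^2\,\xi_k^Tw_k=\theta\sum_kc_k\,\xi_k^TC^+\Lambda\xi_k=\theta\operatorname{tr}(CC^+\Lambda)=\theta\,\Pi.$$
Multiplying by $\Pi$ gives (11) with $\kappa=\Pi$. Lemma 4 now gives $\Gamma^{c,1}(n,p)\ge\Pi(r,p)$, which proves (ii). □

**Remark 1.** Without a change of units there is no finite bound, even for $n=p=2$. The proof of Lemma 4 treats each $s$ separately. Given $A>0$, use the first construction in (i) with $N>3A+2$ and the fixed units $s=(AN^2,1)$. Formula (15) with $k=(1,0)$ gives $\sigma_1\ge\theta$. If $\sigma_1+\sigma_2\le A\theta$, then $\mu_1\le c_2/c_1\le N^{-2}$, and (16) gives $A\ge(N-2)/3$, a contradiction. Thus (11) holds for this $s$ with $\kappa=A/2$.

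## 5. Mond–Weir vector duality

The additional constraint of the Mond–Weir dual does not change these bounds.

**Theorem 4 (Sharp Duality Gap).** *Theorems 2 and 3 remain true with the Mond–Weir dual and $\operatorname{gap}_2$ in place of the Wolfe dual and $\operatorname{gap}_1$.*

**Proof.** The point constructed in Theorem 2 satisfies $\lambda^Tg=0$. It is therefore Mond–Weir feasible with the same objective vector, which gives the upper bounds. The lower bounds follow from (3). □

Our upper bounds concern weighted sums of the objectives. The lower bounds also exclude componentwise approximation.

**Corollary 1.** *Let $p\ge2$ and $\varepsilon>0$. There is a problem* (MP) *in $R^2$ with a regular solution $x^0$ such that, for every $s>0$, no feasible point of either dual of $(\mathrm{MP})_s$ satisfies*
$$W_i\ge\Big(\frac{2}{1+\sqrt p}+\varepsilon\Big)s_iJ_i(x^0)\quad\text{for all }i\in P.$$

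**Proof.** In the examples of Theorem 3(i), every $J_i(x^0)$ is positive. Multiplying the displayed inequalities by $\tau_i$ and summing would give, by (3),
$$\operatorname{gap}_1(x^0)\le\Big(\frac2{1+\sqrt p}+\varepsilon\Big)^{-1}.$$
This is impossible in an example whose gap is sufficiently close to $(1+\sqrt p)/2$. □

**Remark 2.** For constant matrices of arbitrary rank we have proved $\Pi(n)\le\sup_p\Gamma^c(n,p)\le\delta_n$, with equality throughout for $n=2,3,7,23$. We have not decided whether the first inequality is an equality in every dimension.
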